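# On Agnostic Learning with Local Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning under the uniform distribution on $\{\pm1\}^n$ when every membership query must lie within Hamming distance $r$ of a random example. Awasthi, Feldman and Kanade (2013) showed that queries of constant radius can be eliminated, and asked whether radius $O(\log n)$ helps in learning parities of size $O(\log n)$. We answer this question through upper and lower bounds that cover all radii. The lower bounds assume the hardness of learning sparse parities with noise. For accuracy $\epsilon\ge n^{-O(1)}$, parities are learnable in polynomial time if $\log(1/\epsilon)/\log(r+1)$ is bounded, and are not if this ratio diverges. In particular, at accuracy $1/n$, radius $n^{\delta}$ suffices for parities and polynomial-size decision trees, for every fixed $\delta>0$, while radius $n^{o(1)}$ does not. The lower bound follows from a method for removing local queries that applies to every concept class.

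## 1. Introduction

### 1.1. Background

Goldreich and Levin (1989) [11] and Kushilevitz and Mansour (1993) [15] showed how to find all large Fourier coefficients of a function in polynomial time using membership queries. Their procedure learns parities agnostically. It is also the main subroutine in the algorithm of Jackson (1997) [13] for DNF formulas and in that of Gopalan et al. (2008) [12] for agnostically learning decision trees. It compares labels at correlated points that may differ in a constant fraction of their coordinates.

A labeler may be unable to answer queries that bear no resemblance to the data. Awasthi et al. (2013) [2] therefore introduced *$r$-local queries*, which change at most $r$ bits of a random example. In the realizable setting, they showed that radius $O(\log n)$ suffices to learn polynomial-size decision trees under the uniform distribution. In the agnostic setting, they showed that queries of constant radius can be removed at a polynomial loss in accuracy. They asked whether radius $O(\log n)$ helps in agnostically learning parities of size $O(\log n)$, which can be learned without queries in time $n^{O(\log n)}$.

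Their reduction loses a factor $n^{O(r)}$, so it does not address growing $r$. Two things are therefore needed: (a) a reduction whose loss is independent of the dimension, and (b) an algorithm that benefits from a radius far below $n$. Table 1 summarizes what we obtain.

**Table 1.** Agnostic learning of parities at accuracy $1/n$. Our upper bounds are unconditional. Our lower bounds assume Condition 2.2.

| Work | Radius | Running time |
|---|---|---|
| [11, 15] | $\Theta(n)$ | polynomial |
| Awasthi et al. (2013) [2] | $O(1)$ | queries can be removed, at a polynomial loss in accuracy |
| This work | $1\le r\le 2\log n$ | $n^{\Theta(r\,n^{\Theta(1/r)})}$ |
| This work | $2\log n\le r\le n^{o(1)}$ | $n^{\Theta(\log n/\log(r/\log n))}$ |
| This work | $n^{\delta}$ | $n^{O(1/\delta)}$ |

### 1.2. Contributions

Both our bounds are governed by the least $k$ for which $\binom{r+k}{k}$ reaches a fixed power of $1/\epsilon$.

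**A local Goldreich–Levin algorithm.** We find all Fourier coefficients of magnitude at least $\epsilon$, of any degree, in time $n^{O(k)}\mathrm{poly}(1/\epsilon)$ whenever $\binom{r+k}{k}\ge\epsilon^{-2}$ (Theorem 4.1). This gives agnostic learners for parities and decision trees (Theorem 4.2).

**Removing local queries.** We convert any agnostic learner with local queries into a learner without queries that competes with the same class under input noise (Theorem 4.3). The loss in accuracy depends only on the radius and the noise rate. As a consequence, learning parities to accuracy $\frac1{33}\binom{r+k}{k}^{-5}$ with $r$-local queries is at least as hard as learning $k$-sparse parities with noise from random examples (Theorem 4.4).

### 1.3. Other related work

**Restricted queries.** Feldman (2009) [8] showed that membership queries do not help in distribution-free agnostic learning. Bary-Weisberg et al. (2020) [4] proved limitations of local queries in distribution-free realizable learning. These lower bounds do not apply to a learner that need only succeed under the uniform distribution. Bshouty et al. (2005) [6] found large low-degree coefficients from pairs correlated at a constant noise rate, which corresponds to a linear radius.

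**Finding atoms of a measure.** We view Fourier search as finding the atoms of a measure from its low-order moments. This is related to population recovery [7, 18]. Isolating a string by fixing coordinates where it takes the minority value appears in Wigderson and Yehudayoff (2012) [18]. Reweighting by squares of polynomials is a standard device in sum-of-squares rounding [3]. Our passage from parities to decision trees is the agnostic boosting of Kalai and Kanade (2009) [14] and Feldman (2010) [9].

**Random partitions.** The reduction in [2] uses an error-correcting code to keep informative labels apart. We instead use a random partial partition of the cube, in the spirit of ball carving [1]. Its cells are defined through the Poisson functional representation of Li and El Gamal (2018) [16].

### 1.4. Useful notations

Let $\mathcal X=\{\pm1\}^n$ with $n\ge2$, and let $1\le r\le n$. We write $d(x,x')$ for Hamming distance, $x\odot v$ for the coordinatewise product, and $x^{A}$ for $x$ with the coordinates in $A$ flipped. Inner products $\langle f,g\rangle=\mathbb E[f(x)g(x)]$ are under the uniform distribution. For $s\in\{0,1\}^n$, the parity $\chi_s(x)=\prod_{i:s_i=1}x_i$ has size $|s|=\sum_i s_i$, and $\hat f(s)=\langle f,\chi_s\rangle$. For $\rho\in(0,1)$, let
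$$K(x,z)=\prod_{i=1}^n\frac{1+\rho x_iz_i}{2},\qquad T_\rho\varphi(x)=\sum_zK(x,z)\varphi(z).$$
For a measure $\nu$ on $\{0,1\}^n$, we write $\nu[P]=\sum_s\nu(s)P(s)$. Logarithms are natural unless marked otherwise. Parameters that depend on $n$ are assumed computable in polynomial time.

## 2. Problem Formulation

**Local queries.** An *$r$-local algorithm* for $f:\mathcal X\to[-1,1]$ may draw examples $(x,f(x))$ with $x$ uniform. It may also request $f(x')$, adaptively, for any $x'$ within distance $r$ of an example already drawn.

**Problem 2.1** (Fourier search). Given $\epsilon\in(0,1)$, output a list that contains every $s$ with $|\hat f(s)|\ge\epsilon$ and no $s$ with $|\hat f(s)|<\epsilon/2$, together with the signs of the listed coefficients.

**Problem 2.2** (Agnostic learning). Let $\mathcal C$ be a class of $\pm1$-valued functions. Given an accuracy $\epsilon$ and access to an arbitrary $f:\mathcal X\to\{\pm1\}$, output a circuit $h:\mathcal X\to\{\pm1\}$ such that, with probability at least $2/3$,
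$$\langle f,h\rangle\ge\max_{c\in\mathcal C}\langle f,c\rangle-\epsilon.$$

**Hardness assumptions.** In the *$k$-sparse noisy parity* problem, one receives independent pairs $(z,y)$. Here $z$ is uniform, and $y\in\{\pm1\}$ satisfies $\mathbb E[y\mid z]=\chi_s(z)/2$ for an unknown $s$ with $|s|\le k$. The goal is to recover $s$ with probability at least $2/3$, without queries.

**Condition 2.1.** For every $k(n)\to\infty$, the $k$-sparse noisy parity problem has no polynomial-time algorithm.

**Condition 2.2.** For every $k(n)\to\infty$ with $k(n)\le n^{1/6}$, it has no algorithm running in time $n^{o(k)}$.

The best known algorithms take time $n^{\Omega(k)}$ [10, 17], and this is necessary in the statistical query model [5]. Only the corollaries in Section 4.3 use these conditions.

**The exponent.** For $\theta\in(0,1)$, define
$$\kappa(r,\theta)=\min\Big\{k\ge1:\binom{r+k}{k}\ge\frac1\theta\Big\}.$$
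We use the following bounds, which also hold with $r$ and $k$ exchanged:
$$\Big(1+\frac rk\Big)^k\le\binom{r+k}{k}\le\Big(e\big(1+\tfrac rk\big)\Big)^k. \tag{1}$$
Since $\binom{r+k}{k}=\prod_{j\le k}(1+r/j)$ and $(1+r)^{1/j}\le1+r/j$, we also have
$$(r+1)^{\log k}\le\binom{r+k}{k}\le(r+1)^k. \tag{2}$$

## 3. Algorithm

Let $\mu(s)=\hat f(s)^2$, a measure of total mass at most one. Put $\theta=\epsilon^2$ and $\kappa=\kappa(r,\theta)$. We must find the atoms of $\mu$ of mass at least $\theta$. Local queries allow us to estimate $\mu[P]$ when $P$ is a product of at most $2r$ affine functions (Lemma A.1). We use one of two procedures to generate candidates, and then test each candidate on random examples.

**Large radius.** Suppose $r\ge81\kappa$. Put $p=\lfloor\sqrt{r/\kappa}\rfloor$, $\gamma=1/p$ and $\xi=\gamma\theta/4$. For a partial assignment $\pi$ of $s$, let $m(\pi)$ be the $\mu$-mass of the strings consistent with it. Let $\tilde m$ denote an estimate of $m$ with error at most $\xi$.

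> **Algorithm 1.** Call Explore$(\emptyset)$, where Explore$(\pi)$ is as follows.
>
> 1. If $\tilde m(\pi)<\theta-\xi$, return.
> 2. *(Split.)* If some unassigned $i$ has $\tilde m(\pi,s_i=c)\ge2\gamma\,\tilde m(\pi)$ for both $c\in\{0,1\}$, choose one such $i$, explore its two extensions, and return.
> 3. *(Guess.)* Otherwise, for each unassigned $i$, choose $c_i$ with $\tilde m(\pi,s_i=c_i)<2\gamma\,\tilde m(\pi)$. Output the completion of $\pi$ given by $s_i=1-c_i$. Then explore $(\pi,s_i=c_i)$ for every unassigned $i$.

A split uses up radius but duplicates no mass. A guess branches $n$ ways but sharply reduces the mass of each branch. The parameter $\gamma$ balances these two costs.

**Small radius.** Suppose $r<81\kappa$. There may now be too little radius to isolate an atom by fixing coordinates, so we use affine functions that involve many coordinates at once. Put $B=\lfloor\theta^{-1/r}\rfloor+1$. A *filter* consists of a set $I$ of at most $128B$ coordinates, bits $(c_i)_{i\in I}$, and weights $w_i\in[-1,1]$ that are multiples of $2^{-11}B^{-2}$. We identify it with the function
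$$\ell(s)=1-\sum_{i\in I}w_i\mathbf 1\{s_i\ne c_i\}.$$

> **Algorithm 2.** For every $1\le q\le r$ and every sequence of filters $\ell_1,\dots,\ell_q$, output the following string $s$. Let $I$ and $(c_i)$ belong to $\ell_q$.
>
> 1. For $i\in I$, set $s_i=c_i$.
> 2. For $j\notin I$, estimate $\mu[\ell_1^2\cdots\ell_{q-1}^2\,\ell_q\,e_j]$ to within $\theta/(32B)$, where $e_j(s')=(-1)^{s'_j}$. Set $s_j=0$ if the estimate is positive, and $s_j=1$ otherwise.

## 4. Analysis and Main results

### 4.1. Guarantees with local queries

Our first result bounds the cost of Fourier search. Its proof is in Appendix B.

**Theorem 4.1.** *For any $\epsilon,\delta\in(0,1)$, an $r$-local algorithm solves Problem 2.1 with probability at least $1-\delta$ in time*
$$n^{O(\kappa(r,\epsilon^2))}\,\mathrm{poly}(1/\epsilon,\log(2/\delta)).$$
*The implied constants are absolute.*

A parity $c$ has $\sum_s|\hat c(s)|=1$. For a decision tree, this sum is at most the number of leaves, because it equals one for the indicator of each leaf. The next result, proved in Appendix C, therefore covers both classes.

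**Theorem 4.2.** *Suppose $\sum_s|\hat c(s)|\le W$ for all $c\in\mathcal C$. Then $\mathcal C$ has an $r$-local agnostic learner with accuracy $\epsilon$ and running time*
$$n^{O(\kappa(r,\,(\epsilon/4W)^2))}\,\mathrm{poly}(W/\epsilon).$$

### 4.2. Removing local queries

The following reduction makes no assumption on the class. Its proof is in Appendix D.

**Theorem 4.3.** *Let $\epsilon\in(0,1)$, let $\rho\in(0,1)$ be rational, and put*
$$a=\Big(\frac{1+\rho}{1-\rho}\Big)^r,\qquad\beta=\frac1{ea^2}.$$
*Suppose $\mathcal C$ has an $r$-local agnostic learner with accuracy $\beta\epsilon/3$ and running time $\tau$. Put $N=\tau+\lceil3600/(\beta\epsilon)^2\rceil$, and assume*
$$N^2a\,e^{-\rho^2n/4}\le1/100. \tag{3}$$
*Then there is an algorithm with the following guarantee. It receives only independent pairs $(z,y)$, where $z$ is uniform, $y\in\{\pm1\}$, and $\varphi(z)=\mathbb E[y\mid z]$ is arbitrary. With probability at least $0.6$, it outputs $h$ such that*
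$$\langle h,T_\rho\varphi\rangle\ge\max_{c\in\mathcal C}\langle c,T_\rho\varphi\rangle-\epsilon.$$
*Its running time is polynomial in $n$, $a$, $\tau$ and the bit length of $\rho$.*

For $\rho=1-\epsilon/n$, the noise changes every correlation by at most $\epsilon$, and $a\le(2n/\epsilon)^r$. This is the regime of [2]. Our gain comes from using much more noise. A parity of size $k$ keeps a fraction $\rho^k$ of its correlation, and the choice $\rho=k/(k+r)$ gives the following result, proved in Appendix E.

**Theorem 4.4.** *There is an absolute constant $C$ for which the following holds. Let $k\ge1$ and $b=\binom{r+k}{k}$. Suppose parities of size at most $k$ have an $r$-local agnostic learner with accuracy $1/(33b^5)$ and running time $\tau$, and that*
$$n\ge C(1+r/k)^2\log(b\tau). \tag{4}$$
*Then the $k$-sparse noisy parity problem can be solved in time $\mathrm{poly}(n,b,\tau)$.*

### 4.3. The tradeoff between radius and time

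Combining the two directions locates the threshold for polynomial time. Both corollaries below are proved in Appendix F.

**Corollary 4.1.** *Let $\epsilon=\epsilon(n)\ge n^{-O(1)}$ and $r=r(n)$.*

1. *If $\log(1/\epsilon)/\log(r+1)$ is bounded, then the class of all parities has a polynomial-time $r$-local agnostic learner with accuracy $\epsilon$.*
2. *If this ratio tends to infinity and Condition 2.1 holds, then no such learner exists, even for parities of size at most $\log_2n$.*

Under the stronger condition, we also obtain the exponent.

**Corollary 4.2.** *Let the accuracy be $1/n$, let $r=n^{o(1)}$, and assume Condition 2.2.*

1. *Suppose $r\ge2\log n$, and put $k^*=\log n/\log(r/\log n)$. Parities, and decision trees with at most $n$ leaves, have $r$-local agnostic learners with running time $n^{O(k^*)}$. Neither class has one with running time $n^{o(k^*)}$. The lower bound already holds for parities of size at most $\log_2n$.*
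2. *Suppose $r\le2\log n$. For parities, running time $n^{O(rn^{3/r})}$ is achievable and $n^{o(rn^{1/(6r)})}$ is not.*

### 4.4. Examples

**A. Logarithmic radius.** Let $r=\Theta(\log n)$, as in the question of [2]. At accuracy $1/n$, parities of size $\log_2n$ admit no learner running in time $n^{o(\log n)}$ under Condition 2.2. The queries thus save at most a constant factor in the exponent of exhaustive search. At accuracy $1/\mathrm{polylog}(n)$, the same queries make all parities learnable in polynomial time.

**B. Polynomial radius.** Let $r=\lceil n^\delta\rceil$ for a fixed $\delta\in(0,1)$. By (1), $\kappa(r,n^{-c})\le\lceil2c/\delta\rceil$ for large $n$. Hence polynomial-size decision trees are agnostically learnable in polynomial time to any inverse-polynomial accuracy.

**C. Single-bit changes.** Since $\kappa(1,\theta)\le1/\theta$, queries that flip one bit suffice to learn all parities agnostically in time $n^{O(1/\epsilon^2)}$.

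## 5. Conclusion

Assuming sparse noisy parities are hard, polynomial-time agnostic learning of parities requires a query radius polynomial in the inverse accuracy. Such a radius also suffices. At accuracy $1/n$ and radius at least logarithmic, our bounds agree up to a constant factor in the exponent.

For smaller radii, the constant in $n^{\Theta(1/r)}$ remains to be determined. Our lower bound also relies on a small accuracy and an unstructured target. It leaves open the radius needed for polynomial-size decision trees at constant accuracy, and it does not apply to realizable learning of DNF formulas.

## Appendix A. Supporting lemmas for Theorem 4.1

This appendix proves two lemmas. The first supplies the estimates used by both algorithms, and the second shows that useful filters exist.

### A.1. Estimating spectral moments

Recall that $e_i(s)=(-1)^{s_i}$. For an affine function $\ell=\lambda_0+\sum_i\lambda_ie_i$, let $\|\ell\|=\sum_{i\ge0}|\lambda_i|$. The indicator $\mathbf 1\{s_i=c\}$ has norm $1$, so a filter has norm at most $129B$.

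**Lemma A.1.** *Let $P=\ell_1\cdots\ell_q$ be a product of $q\le2r$ affine functions, and let $\Lambda=\prod_j\|\ell_j\|$. One example and two $r$-local queries give an unbiased estimate of $\mu[P]$ that is bounded by $\Lambda$ in absolute value.*

*Proof.* Choose one term from each factor independently, with probability proportional to the absolute value of its coefficient. Since $e_i^2=1$, this expresses $P$ as the expectation of $\pm\Lambda\prod_{i\in A}e_i$ for a random sign and a random set $A$ with $|A|\le2r$. Partition $A$ into sets $A_1,A_2$ of size at most $r$. Then
$$\mu\Big[\prod_{i\in A}e_i\Big]\overset{(a)}{=}\mathbb E_x\big[f(x)f(x^A)\big]\overset{(b)}{=}\mathbb E_x\big[f(x^{A_1})f(x^{A_2})\big],$$
where (a) is Plancherel's identity and (b) holds because $x^{A_1}$ is uniform. Both points in the last expression are within distance $r$ of $x$. ∎

By Hoeffding's inequality, $O(\Lambda^2\xi^{-2}\log(2/\delta))$ repetitions give error at most $\xi$ with probability at least $1-\delta$.

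### A.2. A filter either isolates or decodes

**Lemma A.2.** *Let $\nu$ be a probability measure on $\{0,1\}^n$, and let $s^*\in\{0,1\}^n$. There is a filter $\ell$, with $c_i=s_i^*$ for all $i\in I$, that satisfies at least one of the following:*

1. *$\nu[\ell^2]\le1/B$;*
2. *$(-1)^{s_j^*}\nu[\ell e_j]\ge1/(16B)$ for every $j\notin I$.*

*Proof.* Let $u_i(s)=\mathbf 1\{s_i\ne s_i^*\}$. For a set $I$, define
$$V(I)=\min_{w\in\mathbb R^I}\Big\{\nu\Big[\big(1-\textstyle\sum_{i\in I}w_iu_i\big)^2\Big]+\|w\|_2^2\Big\}\in(0,1].$$
Let $w$ be the minimizer and put $\ell=1-\sum_iw_iu_i$. Then $|w_i|\le1$. The first-order conditions give $\nu[\ell u_i]=w_i$ for $i\in I$. Therefore,
$$\nu[\ell]=\nu[\ell^2]+\sum_{i\in I}w_i\,\nu[\ell u_i]=V(I). \tag{5}$$

Start from $I=\emptyset$. While $V(I)>1/(4B)$ and some $j\notin I$ has $\nu[\ell u_j]>V(I)/4$, add $j$ to $I$. Keeping the old weights and giving $j$ the weight $\nu[\ell u_j]/2$ shows that
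$$V(I\cup\{j\})\le V(I)-\tfrac12\nu[\ell u_j]^2\le V(I)-V(I)^2/32.$$
Thus $1/V$ increases by at least $1/32$ at each step, and the process stops with $|I|\le128B$.

If it stops with $V(I)\le1/(4B)$, then $\nu[\ell^2]\le1/(4B)$. Otherwise, for every $j\notin I$,
$$(-1)^{s_j^*}\nu[\ell e_j]\overset{(a)}{=}\nu[\ell]-2\nu[\ell u_j]\overset{(b)}{\ge}\frac{V(I)}2>\frac1{8B},$$
where (a) uses $(-1)^{s_j^*}e_j=1-2u_j$, and (b) uses (5) and the stopping rule.

Finally, round each weight toward zero to a multiple of $2^{-11}B^{-2}$. This changes $\ell$ by at most $1/(16B)$ at every point. In the first case, $\nu[\ell^2]^{1/2}$ is then at most $1/(2\sqrt B)+1/(16B)\le1/\sqrt B$. In the second case, the lower bound remains at least $1/(16B)$. ∎

## Appendix B. Proof of Theorem 4.1

We first assume that all estimates have their stated accuracy. We show that the algorithm in use outputs every $s^*$ with $\mu(s^*)\ge\theta$, and we bound its work.

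**Large radius.** Here $p\ge9$ and $p^2\le r/\kappa<(p+1)^2$. By the definition of $\kappa$ and (1),
$$\frac2\theta\le\Big(2e\big(1+(p+1)^2\big)\Big)^\kappa\le p^{3\kappa}. \tag{6}$$

Call a node of the recursion *live* if it passes step 1. A live node has mass $m\ge\theta-2\xi\ge\theta/2$, so $2\xi\le\gamma m$. After a split, each child has mass at least $2\gamma(m-\xi)-\xi\ge\gamma m$. The two masses sum to $m$, so each is at most $(1-\gamma)m$. After a guess, each child has mass at most
$$2\gamma(m+\xi)+\xi\le3\gamma m\le(1-\gamma)m.$$
Consider a live node at depth $d$ whose path from the root contains $g$ guesses. Then
$$d\le p\log\frac2\theta\overset{(a)}{\le}3\kappa p\log p\overset{(b)}{\le}\kappa p^2\le r,\qquad g\le\frac{\log(2/\theta)}{\log(p/3)}\overset{(c)}{\le}6\kappa,$$
where (a) uses (6), (b) uses $3\log p\le p$, and (c) uses (6) and $p/3\ge\sqrt p$. Every estimate therefore involves at most $r+1\le2r$ indicators, and Lemma A.1 applies with $\Lambda=1$.

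Let $M(d,g)$ be the sum of the masses of the live nodes with parameters $d,g$. A split preserves total mass, and a guess multiplies it by at most $n$. Hence
$$M(d,g)\le M(d-1,g)+n\,M(d-1,g-1).$$
By induction, $M(d,g)\le\binom dgn^g\le n^{2g}$. Since every live node has mass at least $\theta/2$, there are at most $2(n+1)^2n^{12\kappa}/\theta$ live nodes. Each accounts for $O(n)$ estimates.

Every node consistent with $s^*$ is live. At such a node, either $s^*$ is output or some child is consistent with it. The depth is finite, so $s^*$ is output.

**Small radius.** Start with $P_0=1$. Suppose $P_{q-1}=\ell_1\cdots\ell_{q-1}$ satisfies
$$P_{q-1}(s^*)=1\qquad\text{and}\qquad\mu[P_{q-1}^2]\le B^{-(q-1)}.$$
Note that $\mu[P_{q-1}^2]\ge\mu(s^*)\ge\theta$. Apply Lemma A.2 to $\nu=P_{q-1}^2\,\mu/\mu[P_{q-1}^2]$, and call the resulting filter $\ell_q$.

If the second alternative holds, then for every $j\notin I$,
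$$(-1)^{s_j^*}\mu[P_{q-1}^2\,\ell_q\,e_j]\ge\frac{\theta}{16B}.$$
Algorithm 2 then outputs $s^*$ on the sequence $\ell_1,\dots,\ell_q$. If the first alternative holds, then $P_q(s^*)=1$ and $\mu[P_q^2]\le B^{-q}$, and we continue. Since $B^{-r}<\theta$, the first alternative cannot occur $r$ times. So $s^*$ is output for some $q\le r$.

Each estimate involves at most $2r$ affine factors, with $\Lambda\le(129B)^{2r}$. There are $(nB)^{O(rB)}$ sequences of filters. By (1),
$$rB\le2r\,\theta^{-1/r}\le2e(r+\kappa)\le164e\kappa.$$
If $B\le n$, both $\Lambda$ and the number of sequences are $n^{O(\kappa)}$. If $B>n$, then $\kappa=\Omega(n)$, and we may simply take all $2^n$ strings as candidates.

**Completing the proof.** Abort any run that exceeds the bounds above on depth or on the number of estimates. Use fresh examples for each estimate. Give each a failure probability equal to $\delta/2$ divided by the bound on the number of estimates. With probability at least $1-\delta/2$, all estimates are accurate and the run is not aborted.

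Finally, estimate $\hat f(s)$ to within $\epsilon/4$ for every candidate $s$, with total failure probability $\delta/2$. Keep the candidates whose estimates have magnitude at least $3\epsilon/4$. This solves Problem 2.1 in the claimed time. ∎

## Appendix C. Proof of Theorem 4.2

We include the boosting argument of [9, 14] to verify that it preserves locality.

Let $\eta=\epsilon/(4W)$, and note that $W\ge1$. Maintain an explicit function $g:\mathcal X\to[-1,1]$, initially zero. Let $h=\operatorname{sign}(g)$, with $\operatorname{sign}(0)=1$. The value of $F=(f-g)/2$ at a point requires only the value of $f$ there. Thus $r$-local access to $f$ gives $r$-local access to $F$.

In each round, apply Theorem 4.1 to $F$ with threshold $\eta$, and estimate $\langle F,h\rangle$ to within $\eta/4$. If the list is nonempty, or the estimate has magnitude at least $3\eta/4$, we obtain a function $\psi\in\{\pm\chi_s,\pm h\}$ with $\langle f-g,\psi\rangle\ge\eta$. In that case, replace $g$ by $g+\eta\psi$, clipped to $[-1,1]$. Otherwise, output $h$.

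Clipping does not increase the distance to $f$, so each update decreases $\mathbb E[(f-g)^2]$ by at least $\eta^2$. There are therefore at most $\eta^{-2}$ updates. We stop after $\eta^{-2}+1$ rounds in any case, and choose the failure probabilities so that all rounds succeed with probability at least $2/3$.

At termination, $|\langle f-g,h\rangle|\le2\eta$, and $|\langle f-g,\chi_s\rangle|\le2\eta$ for all $s$. For every $c\in\mathcal C$,
$$\langle f,h\rangle\ge\mathbb E|g|-2\eta\ge\langle g,c\rangle-2\eta\ge\langle f,c\rangle-2\eta(W+1)\ge\langle f,c\rangle-\epsilon.\qquad∎$$

## Appendix D. Proof of Theorem 4.3

We construct a random target $f$ with two properties. Its mean is $\beta T_\rho\varphi$, and its restriction to any ball of radius $r$ involves at most one label drawn according to $\varphi$. A ball can then be simulated from a single pair $(z,y)$.

### D.1. The random target

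Let $\Pi$ be a Poisson process on $\mathcal X\times(0,\infty)$ whose intensity is counting measure times Lebesgue measure. Give each point $(z,t)\in\Pi$ an independent $\pm1$ label with mean $\varphi(z)$. Let $(\zeta(x))_{x\in\mathcal X}$ be independent uniform signs. Define the *score* of a point at $x$ by
$$\sigma_x(z,t)=t/K(x,z).$$
We say that $x$ *sees* a point of $\Pi$ if that point has score at most $a^{-2}$ and every other point has score greater than $1$. Let $f(x)$ be the label of the point that $x$ sees. If there is no such point, let $f(x)=\zeta(x)$.

Fix $x$. By the mapping theorem for Poisson processes, the pairs $(z,\sigma_x(z,t))$ form a Poisson process with intensity $K(x,z)\,d\sigma$. Since $\sum_zK(x,z)=1$, the scores form a unit-rate Poisson process. The *offsets* $v=x\odot z$ are independent of the scores and of each other, and have independent coordinates with mean $\rho$.

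In particular, $x$ sees a point with probability $a^{-2}e^{-1}=\beta$, and the location of that point has law $K(x,\cdot)$. Hence
$$\mathbb E[f(x)]=\beta\,T_\rho\varphi(x). \tag{7}$$

### D.2. Simulating one ball

Let $\mathcal B(x)$ be the ball of radius $r$ about $x$, and let $\mathcal W_x=\{(z,t):\sigma_x(z,t)\le a\}$.

**Lemma D.1.** *The restriction of $f$ to $\mathcal B(x)$ is determined by the labeled points of $\Pi$ in $\mathcal W_x$ and by $\zeta$ on $\mathcal B(x)$. For uniform $x$, the pair $(x,f|_{\mathcal B(x)})$ can be generated from at most one sample $(z,y)$.*

*Proof.* Flipping a coordinate of $x$ multiplies $K(x,z)$ by $\big(\frac{1+\rho}{1-\rho}\big)^{\pm1}$. Thus
$$\sigma_x/a\le\sigma_{x'}\le a\,\sigma_x\qquad\text{for all }x'\in\mathcal B(x). \tag{8}$$
Points outside $\mathcal W_x$ have score greater than $1$ at every $x'\in\mathcal B(x)$. This proves the first claim.

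Suppose some $x'\in\mathcal B(x)$ sees a point. By (8), that point has $\sigma_x\le1/a$, and every other point has $\sigma_x>1/a$. So the only label that can affect $f$ on $\mathcal B(x)$ is that of the unique point with $\sigma_x\le1/a$, if there is a unique such point.

The simulator generates the scores and offsets before choosing $x$:

1. Draw a unit-rate Poisson process of scores on $(0,a]$, each with an independent offset.
2. If exactly one score is at most $1/a$, let $v$ be its offset. Request a sample $(z,y)$, set $x=z\odot v$, and give this point the label $y$. Otherwise, draw $x$ uniformly.
3. Place each point at $x\odot v'$, where $v'$ is its offset. Answer queries in $\mathcal B(x)$ using the definition of $f$. Generate and store values of $\zeta$ as they are needed.

In both cases of step 2, $x$ is uniform given the scores and offsets. In the first case, given these and $x$, the label has mean $\varphi(x\odot v)$. This is the required joint law. ∎

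### D.3. Simulating many balls

**Lemma D.2.** *Let $x_1,\dots,x_N$ be independent and uniform, and independent of $f$. The pairs $(x_j,f|_{\mathcal B(x_j)})$ can be coupled with $N$ independent runs of the simulator so that they all agree, except with probability at most $2N^2ae^{-\rho^2n/4}$.*

*Proof.* Condition on $x_1,\dots,x_N$. Let $\mathcal O$ be the union of the pairwise intersections of the sets $\mathcal W_{x_j}$. Define a labeled process $\Pi_j$ on $\mathcal W_{x_j}$ by using $\Pi$ on $\mathcal W_{x_j}\setminus\mathcal O$ and a fresh independent process on $\mathcal W_{x_j}\cap\mathcal O$. The sets $\mathcal W_{x_j}\setminus\mathcal O$ are disjoint, so the $\Pi_j$ are independent. Use the original signs $\zeta$ if the balls are disjoint, and fresh signs for each ball otherwise. By Lemma D.1, this gives the law of $N$ independent runs.

The two constructions agree unless two balls meet, or one of $\Pi,\Pi_1,\dots,\Pi_N$ has a point in $\mathcal O$. The expected number of such points is at most $3\sum_{i<j}|\mathcal W_{x_i}\cap\mathcal W_{x_j}|$, where $|\cdot|$ denotes the intensity measure. For any $x,x'$,
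$$|\mathcal W_x\cap\mathcal W_{x'}|=a\sum_z\min\{K(x,z),K(x',z)\}\le a\sum_z\sqrt{K(x,z)K(x',z)}=a(1-\rho^2)^{d(x,x')/2}.$$
For independent uniform $x,x'$,
$$\mathbb E\big[(1-\rho^2)^{d(x,x')/2}\big]=\Big(\frac{1+\sqrt{1-\rho^2}}2\Big)^n\le e^{-\rho^2n/4}. \tag{9}$$
Moreover,
$$\mathbb P\big(d(x,x')\le2r\big)\overset{(a)}{\le}(1-\rho^2)^{-r}e^{-\rho^2n/4}\overset{(b)}{\le}ae^{-\rho^2n/4},$$
where (a) is Markov's inequality with (9), and (b) uses $\frac1{1-\rho^2}\le\frac{1+\rho}{1-\rho}$. Summing over pairs bounds the failure probability by $4\binom N2ae^{-\rho^2n/4}$. ∎

### D.4. Proof of Theorem 4.3

Run the learner for at most $\tau$ steps. Generate each example by a new run of the simulator, and answer each query from the first simulated ball that contains it. Return the learner's hypothesis $h$, or the constant $1$ if it produces none.

Let $c^*\in\mathcal C$ maximize $\langle c,T_\rho\varphi\rangle$. For the analysis only, append $M=\lceil3600/(\beta\epsilon)^2\rceil$ further examples $(x_j,y_j)$, and put
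$$Z=\frac1M\sum_jy_j\big(h(x_j)-c^*(x_j)\big).$$
Use Lemma D.2 to couple this experiment with one in which all examples and answers come from a single random target $f$. The learner uses the same coins in both. Then:

1. By (3), $h$ and $Z$ are the same in both experiments, except with probability $0.02$.
2. With the single target, $\langle f,h-c^*\rangle\ge-\beta\epsilon/3$ with probability at least $2/3$, because the learner's guarantee holds for every fixed $f$.
3. With the single target, $|Z-\langle f,h-c^*\rangle|\le\beta\epsilon/3$, except with probability $0.01$.
4. In the simulation, $|Z-\beta\langle T_\rho\varphi,h-c^*\rangle|\le\beta\epsilon/3$, except with probability $0.01$.

Items 3 and 4 follow from Chebyshev's inequality. In item 3 we condition on $f$ and $h$. In item 4 we condition on $h$ and use (7). In both cases $Z$ is then an average of $M$ independent terms bounded by $2$.

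All four events hold with probability greater than $0.62$. On their intersection, $\langle T_\rho\varphi,h-c^*\rangle\ge-\epsilon$.

It remains to bound the running time. Let $\alpha=(1+\rho)/(1-\rho)$. Answering queries only requires comparing each generated score with the powers $\alpha^j$ for $-3r\le j\le r$. It therefore suffices to draw a Poisson$(a)$ number of points and, for each, the interval between these powers that contains its score. We cap the number of points per ball at $200\tau a$, and make the discrete draws with finite precision. By Markov's inequality, the cap is exceeded with probability at most $0.005$. Rounding can be made to contribute at most another $0.005$ in total variation. The resulting algorithm runs in the claimed time and succeeds with probability at least $0.6$. ∎

## Appendix E. Proof of Theorem 4.4

Apply Theorem 4.3 with $\rho=k/(k+r)$ and $\epsilon=1/(4b)$. By (1),
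$$\rho^k=\Big(1+\frac rk\Big)^{-k}\ge\frac1b,\qquad a=\Big(1+\frac{2k}r\Big)^r\le\Big(1+\frac kr\Big)^{2r}\le b^2.$$
Hence $\beta\epsilon/3\ge1/(12eb^5)\ge1/(33b^5)$, so the given learner is accurate enough. Also, $N=\tau+O(b^{10})$ and $b\ge2$. Thus (4) implies (3) when $C$ is large enough.

If $\varphi=\chi_s/2$ with $|s|\le k$, then $\langle\chi_s,T_\rho\varphi\rangle\ge1/(2b)$. With probability at least $0.6$, the output satisfies $\langle h,T_\rho\varphi\rangle\ge1/(4b)$. If $\varphi=0$, this inner product is zero for every $h$.

The inner product equals $\mathbb E[y\,h(z\odot v)]$ for an independent offset $v$. We estimate it from $O(b^2)$ fresh samples and accept if the estimate exceeds $1/(8b)$. This test accepts with probability at least $0.55$ in the first case, and at most $0.05$ in the second.

To determine $s_i$, replace the $i$th coordinate of every sample by an independent uniform sign. If $s_i=0$, the law of the samples is unchanged. If $s_i=1$, the new samples have $\varphi=0$. Running the test $O(\log n)$ times for each $i$ recovers $s$ with probability at least $2/3$. ∎

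## Appendix F. Proofs of Corollaries 4.1 and 4.2

*Proof of Corollary 4.1.* If the ratio is bounded, then $16/\epsilon^2\le(r+1)^c$ for a constant $c$. By (2), $\kappa(r,\epsilon^2/16)\le\lceil e^c\rceil$. Theorem 4.2 with $W=1$ gives the first claim.

If the ratio diverges, then $r=n^{o(1)}$. Put
$$k=\Big\lfloor\min\Big\{\log_2n,\ \frac{\log(1/(33\epsilon))}{5\log(r+1)}\Big\}\Big\rfloor.$$
Then $k\to\infty$, and (2) gives $33b^5\le1/\epsilon\le n^{O(1)}$. For polynomial $\tau$, condition (4) holds for all large $n$. Theorem 4.4 would then contradict Condition 2.1. ∎

*Proof of Corollary 4.2.* We first show that, for each fixed $c>0$,
$$\kappa(r,n^{-c})=\begin{cases}\Theta\big(rn^{c/r}\big),&r\le2\log n,\\[2pt]\Theta\big(\log n/\log(r/\log n)\big),&2\log n\le r\le n.\end{cases} \tag{10}$$
Write $\kappa=\kappa(r,n^{-c})$. By (1),
$$r\big(n^{c/r}/e-1\big)\le\kappa\le\lceil rn^{c/r}\rceil,\qquad\kappa\log\big(e(1+r/\kappa)\big)\ge c\log n. \tag{11}$$

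Let $r\le2\log n$. If $n^{c/r}\ge2e$, the first part of (11) gives (10). Otherwise $n^{c/r}=\Theta(1)$, and the second part gives $\kappa=\Omega(r)$, which suffices.

Let $q=r/\log n\ge2$, and put $x=\kappa/\log n$. The second part of (11) implies
$$x\log q+x\log\big(e(1+1/x)\big)\ge c,$$
so $x=\Omega(1/\log q)$. For bounded $q$, the matching upper bound follows from the first part of (11). For sufficiently large $q$, the integer $k=\lceil2c\log n/\log q\rceil$ satisfies $(1+r/k)^k\ge q^{k/2}\ge n^c$. This proves (10).

The upper bounds in the corollary now follow from Theorem 4.2. For $n\ge16$, we may take $c=3$ for parities and $c=5$ for trees with at most $n$ leaves.

For the lower bounds, let $k=\kappa(r,n^{-1/6})-1$. Since $r=n^{o(1)}$, (2) gives $k\to\infty$. Also $r+k\le b<n^{1/6}$, so $33b^5\le n$ for large $n$. If $\tau=n^{o(k)}$, then
$$(1+r/k)^2\log(b\tau)=O\big((r+k)^2\log n\big)=o(n),$$
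so (4) holds. Theorem 4.4 then solves $k$-sparse noisy parity in time $n^{o(k)}$, contradicting Condition 2.2. Equation (10) with $c=1/6$ gives the stated exponents.

Finally, suppose $r\ge2\log n$. Then $2^{\min\{r,k\}}\le b<n^{1/6}$ forces $k\le\log_2n$. A parity of this size is computed by a decision tree with at most $n$ leaves, so the lower bound applies to such trees as well. ∎
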